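# The Limiting Error of Fully Grown CART and of the Smallest Consistent Decision Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting test error of decision trees that fit a noisy sample of size $m$ exactly. Nakkiran and Bansal (2020) conjectured, based on experiments, that such trees reproduce the law of the labels on new inputs, as the nearest neighbor rule does. We prove the asymptotic form of this conjecture for unpruned CART with either the Gini or the entropy criterion. We assume independent continuous features, dimension $m^{\alpha}\le d\le 2^{o(m)}$ for some $\alpha>0$, and a sparse signal that single cuts can detect. The test error then converges to the Cover–Hart value, which is $2\varepsilon(1-\varepsilon)$ when labels are flipped at rate $\varepsilon$. The smallest consistent tree has the same limit for every sparse signal, however slowly $d$ grows, and it has $(H(Y|X)+o(1))\,m/\log d$ internal nodes.

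## 1 Introduction

We study the fully grown classification tree of Breiman et al. (1984). It splits each node that contains more than one class, using the axis-parallel cut that maximizes
$$
\Delta=|n|\,\Phi\!\left(\frac{n}{|n|}\right)-|a|\,\Phi\!\left(\frac{a}{|a|}\right)-|n-a|\,\Phi\!\left(\frac{n-a}{|n-a|}\right). \tag{1}
$$
Here $n$ and $a$ are the vectors of class counts in the node and in one of its children, and $\Phi$ is the Gini index or the entropy (Section 2 has the details). The resulting tree has zero training error, so it fits all the noise in the sample.

If growth stops early, CART is consistent under various conditions on the signal (Scornet et al., 2015; Chi et al., 2022; Klusowski and Tian, 2024). Its splits are also known to tolerate label noise when gains are estimated accurately (Ghosh et al., 2017; Blanc et al., 2022). In a fully grown tree, however, almost every cut is chosen because it happens to fit the noise. Trees whose cuts ignore the labels can be analyzed as neighbor rules (Lin and Jeon, 2006; Biau et al., 2008). That analysis does not apply to CART, which uses a label both to shape a leaf and to predict in it. CART also tends to cut very few points off large nodes (Ishwaran, 2015; Cattaneo et al., 2022), so its trees can be far from balanced.

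What, then, is the test error of the fully grown tree? Is its overfitting benign, tempered or catastrophic, in the terminology of Mallinar et al. (2022)? Does a mislabeled point capture more or less of the input space than a correctly labeled one? Would the answer change if we found the smallest tree that fits the sample?

Nakkiran and Bansal (2020) proposed an answer. Their Feature Calibration and Agreement conjectures say, roughly, that an interpolating classifier acts on a new input like a draw from the law of $Y$ given $X$. They proved this for the nearest neighbor rule and supported it experimentally for decision trees. To our knowledge, no proof was known for CART in any noisy model beyond one dimension. We answer these questions for sparse signals in high dimension:

- Fully grown CART reproduces the law of the labels, and its error converges to that of the nearest neighbor rule (Theorem 3.1). We impose no condition on balance, depth or leaf size, and no sample splitting.
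- The smallest consistent tree has the same limit, and we find its size to first order (Theorem 3.2).
- Feature Calibration and Agreement hold asymptotically for both rules (Corollary 3.3).
- The result for CART requires a signal that single cuts can detect. Without this, CART can be at chance while the smallest tree has vanishing error (Proposition 7.1).

The argument does not rely on leaves being small neighborhoods. We show that, after a negligible change, the CART tree can be described in $mH(Y|X)+o(m)$ bits. Recording the training labels already takes that many bits, so the description has no room to make the predictions on new inputs differ statistically from those labels.

## 2 Formal Setup

The input $X$ is uniform on $[0,1]^d$ and the label $Y$ lies in $[C]=\{1,\dots,C\}$, with $C\ge2$. The conditional law $p(y|x)$ depends only on $s\ge1$ *relevant* features, and we call the others *nuisance* features. We keep $C$, $s$ and the function $p$ fixed. The dimension $d$ and the positions of the relevant features may depend on $m$. We observe $m$ i.i.d. examples $S=((x_i,y_i))_{i\le m}$, and write
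$$
L(h)=\mathbb P(h(X)\ne Y),\qquad H^*=H(Y|X),\qquad L_{\rm NN}=1-\mathbb E\sum_y p(y|X)^2 .
$$
The last quantity is the nearest neighbor error of Cover and Hart (1967).

An internal node $v$ of a tree has a feature $j_v$ and a threshold. It sends $x$ to its lower child if coordinate $j_v$ is at most the threshold, and to its upper child otherwise. The inputs reaching $v$ form a box of volume $\mathrm{vol}(v)$. The *size* of a tree is its number of internal nodes. The *composition* of a set of examples is its vector of class counts. We write $n_v$ for the composition of $v$ and $a_v$ for that of its lower child.

We consider two learning rules.

- $\mathrm{CART}(S)$ uses $\Phi(q)=1-\sum_y q_y^2$ or $\Phi(q)=H(q)$. At each node containing more than one class, it maximizes the gain (1) over cuts with two nonempty sides. Ties go to the smallest feature index, and then to the smallest lower side. The threshold may lie anywhere between the two sides. Each leaf predicts its class.
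- $\mathrm{MIN}(S)$ is any tree of minimum size with zero training error.

Since threshold placement is arbitrary, a monotone change of each coordinate extends our results to all independent continuous features.

The *population gain* of a cut of a box $B$ into $B_0,B_1$ is $\Phi(p_B)-\sum_i\mathbb P(B_i|B)\Phi(p_{B_i})$, where $p_B$ is the law of $Y$ given $X\in B$. We call $p$ **detectable** if for every $\kappa>0$ there is $\beta>0$ such that
$$
I(X;Y\mid X\in B)\ge\kappa\quad\Longrightarrow\quad\text{some cut of $B$ has population gain at least }\beta .
$$
This is a qualitative version of the sufficient impurity decrease condition of Chi et al. (2022). For two classes, it holds if $p(1|x)$ is monotone in each coordinate, in either direction. It also holds if $p(1|x)$ is a sum of univariate functions of bounded variation (Appendix B.2). Logistic models and halfspaces with random label flips are examples.

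**Notation.** We write $\log$ for the binary logarithm and $\Lambda=\log d$. For a count vector $n$, we put $|n|=\sum_y n_y$ and $M(n)=|n|!/\prod_y n_y!$. The $y$-th unit vector is $e_y$. "W.h.p." means with probability tending to one as $m\to\infty$. Inequalities are asserted for large $m$, and hidden constants may depend on the fixed parameters.

## 3 Main Results

We say that a rule $S\mapsto h_S$ **generalizes in distribution** if, for every nonrandom sequence of measurable tests $f_m:[0,1]^d\times[C]\to[0,1]$,
$$
\mathbb E_X f_m(X,h_S(X))-\mathbb E f_m(X,Y)\longrightarrow0\quad\text{in probability.} \tag{2}
$$
The tests may depend on all $d$ features and may be arbitrarily complex. The test $f(x,y)=1-p(y|x)$ shows that (2) implies $L(h_S)\to L_{\rm NN}$.

**Theorem 3.1 (Fully Grown CART).** *Let $p$ be detectable, let $d\ge m^\alpha$ for a fixed $\alpha>0$, and let $\log d=o(m)$. With either criterion, CART generalizes in distribution. In particular, $L(\mathrm{CART}(S))\to L_{\rm NN}$ in probability.*

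The smallest tree needs neither detectability nor a polynomial dimension.

**Theorem 3.2 (Smallest Tree).** *Let $p$ be arbitrary, let $d\to\infty$, and let $\log d=o(m)$. Then $\mathrm{MIN}$ generalizes in distribution, and in probability*
$$
L(\mathrm{MIN}(S))\to L_{\rm NN},\qquad \frac{\log d}{m}\,\mathrm{size}(\mathrm{MIN}(S))\to H^* .
$$

Here $d$ can grow arbitrarily slowly. By a diagonal argument, the limiting error of $\mathrm{MIN}$ is therefore as close to $L_{\rm NN}$ as we wish in every sufficiently large fixed dimension.

**Corollary 3.3.** *Under the assumptions of the respective theorem, both rules satisfy the following.*

1. *(Feature Calibration.) The total variation distance between the law of $(X,h_S(X))$, averaged over $S$, and the law of $(X,Y)$ tends to zero. The same holds with $X$ replaced by any fixed function of $X$.*
2. *(Agreement.) If $S'$ is an independent sample, then $\mathbb P(h_S(X)=h_{S'}(X))-\mathbb P(h_S(X)=Y)\to0$.*

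*Proof.* For the first claim, let $f_m$ attain the total variation distance and take expectations in (2). For the second, apply the first to $h_{S'}$ with the test $f(x,y)=\mathbb P_S(h_S(x)=y)$. ∎

**Relationship with Manoj and Srebro (2023).** These authors obtained the limit $2\varepsilon(1-\varepsilon)$ for the shortest interpolating program under random label flips. Harel et al. (2024) did so for smallest and random binary threshold networks. Both compare a description length with the entropy of the noise while keeping the leading constant, and our Lemma 5.1 is a version of their idea. For their rules, short descriptions follow from a memorization construction. CART has no global objective, so we must compress the particular tree that it returns.

## 4 The Tempering Function

Consider two classes, and let $L^*$ be the Bayes error. The Cover–Hart inequality gives
$$
L^*\le L_{\rm NN}\le 2L^*(1-L^*).
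$$
The first inequality is strict unless $p(1|X)\in\{0,\frac12,1\}$ almost surely. Outside that case, both rules overfit in a tempered way: they are inconsistent but better than chance. The second inequality is an equality when a deterministic label is flipped at rate $\varepsilon=L^*$. The error against the clean label then tends to $\varepsilon$. So mislabeled points capture, in total, the same share of the input space as they have of the sample.

The result does not depend on where thresholds are placed, and this is an effect of the dimension. Take $d=1$, with labels independent of $X$ and $\mathbb P(Y=1)=\varepsilon$. With midpoint thresholds, the tree predicts class 1 with limiting probability $\varepsilon$. If every gap between unlike neighbors is given to class 1, that probability becomes $2\varepsilon-\varepsilon^2$.

**Comparison with Nakkiran and Bansal (2020).** Their conjectures concern finite samples and an informally specified family of natural distributions. Corollary 3.3 is asymptotic and is restricted to the model of Section 2. Within that model it covers all features, while their Feature Calibration conjecture asks only for those that the rule can learn.

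## 5 Generalization Guarantees and Proof of Theorem 3.1

### 5.1 Interpolators from a small class

Both theorems rest on the following lemma.

**Lemma 5.1.** *Fix $\gamma>0$. Let $\mathcal H_m$ be a nonrandom class of classifiers that induces at most $2^{m(H^*+\gamma)}$ labelings on any $2m$ inputs. For any sequence of tests $f_m$, w.h.p. every $h\in\mathcal H_m$ that interpolates $S$ satisfies*
$$
|\mathbb E f_m(X,h(X))-\mathbb E f_m(X,Y)|\le5\sqrt\gamma .
$$
*If there are at most $2^{m(H^*-2\gamma)}$ labelings, then w.h.p. no $h\in\mathcal H_m$ interpolates $S$.*

*Proof.* By the law of large numbers, the event $\Omega=\{\prod_i p(y_i|x_i)\le2^{-m(H^*-\gamma)}\}$ holds w.h.p. For any fixed inputs and any fixed labeling of them,
$$
\mathbb P(\Omega\text{ holds and the labels equal this labeling}\mid\text{inputs})\le2^{-m(H^*-\gamma)}. \tag{3}
$$
A union bound gives the last claim.

Put $\tau=2\sqrt\gamma$. Let $A$ be the event that $\Omega$ holds and, for some interpolator $h\in\mathcal H_m$, the training average of $f_m(x,h(x))$ is more than $2\tau$ from its expectation. Draw $m$ additional inputs. On $A$, Chebyshev's inequality shows that with probability at least $1/2$ the training average and the new average differ by more than $\tau$.

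We can generate all the data by drawing $m$ pairs of inputs, choosing the training input in each pair by a fair coin, and then drawing its label. Fix the pairs and one labeling of the $2m$ inputs. By Hoeffding's inequality, the coins make the two averages differ by more than $\tau$ with probability at most $2e^{-m\tau^2/2}$. Given the coins, (3) applies. Hence
$$
\mathbb P(A)\le4\cdot2^{m(H^*+\gamma)}\,2^{-m(H^*-\gamma)}\,e^{-2\gamma m}\to0 .
$$
Finally, the training average of an interpolator is $\frac1m\sum_i f_m(x_i,y_i)$, which w.h.p. is within $\sqrt\gamma$ of $\mathbb E f_m(X,Y)$. ∎

The *skeleton* of a tree consists of its shape, its features and its leaf labels. Given a skeleton of size at most $N$ and $2m$ inputs, the numbers of inputs reaching the leaves determine the labeling. Indeed, they tell us how many inputs go to the lower child at each node. Over all choices of thresholds, the skeleton thus induces at most
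$$
\binom{2m+N}{N} \tag{4}
$$
labelings, which is $2^{o(m)}$ if $N=o(m)$. Our task is therefore to count skeletons.

### 5.2 The cost of a cut

Feature $j$ *realizes* $a$ on a set $I$ of examples if the $|a|$ members of $I$ with the smallest $j$-th coordinates have composition $a$. Given the labels, a nuisance feature realizes $a$ on a fixed set of composition $n$ with probability
$$
P(a|n)=\frac{M(a)M(n-a)}{M(n)} .
$$
This hypergeometric probability has itself been used as a splitting criterion (Martin, 1997). We use it only for bookkeeping, and call $c_v=-\log P(a_v|n_v)\ge0$ the *cost* of the cut at $v$. Costs telescope. In a tree whose leaves each contain one class, every node $u$ satisfies
$$
\sum_{v\text{ internal, at or below }u}c_v=\log M(n_u)\le|n_u|\,H(n_u/|n_u|). \tag{5}
$$
Moving one example across a cut cannot decrease the factor $M$ of the receiving side, and it divides the other factor by at most $|n|$. So
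$$
P(a\pm e_y|n)\ge P(a|n)/|n|\qquad\text{whenever }0\le a\pm e_y\le n. \tag{6}
$$

Among independent useless features, the first to achieve a given fit has an index of about the inverse probability of that fit. This is the mechanism in the lower bounds for MDL of Grünwald and Langford (2007) and Zhu and Srebro (2025). We need a version that is uniform over subsets of the sample. The assumptions of Theorem 3.1 hold for the rest of this section.

**Lemma 5.2.** *W.h.p. the following holds for every family of disjoint nonempty sets $I$ of examples, with compositions $n_I$, all $a_I\le n_I$, and all $j_I\in[d+1]$. If for each $I$ no feature $j<j_I$ realizes $a_I$ on $I$, then*
$$
\sum_I j_I\,P(a_I|n_I)=O(m\Lambda).
$$

*Proof.* Condition on the labels. To specify a family, give each example its set, if any, and one bit saying whether it counts toward $a_I$. Then give each set its index. As $\log m=O(\Lambda)$, there are $2^{O(m\Lambda)}$ choices.

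The orders that nuisance features induce on disjoint sets are independent and uniform. So a fixed family satisfies the hypothesis with probability at most
$$
\exp\Big(-\sum_I(j_I-1-s)\,P(a_I|n_I)\Big)\le\exp\Big((s+1)m-\sum_I j_I\,P(a_I|n_I)\Big).
$$
A union bound finishes the proof. ∎

We need two more facts. The first says that the tree is small, and the second says that a few cuts remove most of the signal. They are proved in Appendices A and B.1.

**Lemma 5.3.** *W.h.p. $\mathrm{CART}(S)$ has size $O(m(\log\Lambda)^2/\Lambda)$.*

**Lemma 5.4.** *For every $\gamma>0$, w.h.p. the cuts of $\mathrm{CART}(S)$ satisfy $\sum_v\min(c_v,\Lambda)\le m(H^*+\gamma)$.*

### 5.3 Compressing the tree

We would like to name the feature $j_v$ using about $c_v$ bits. Lemma 5.2 allows this for disjoint nodes. It gives little control on a long chain of nearly identical nodes, where the order of the cuts can be expensive to describe. But on such a chain the order hardly affects the classifier, so we can sort the cuts before describing them.

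*Proof of Theorem 3.1.* Fix $\gamma>0$ and assume the conclusions of Lemmas 5.2–5.4. Let $N=\Theta(m(\log\Lambda)^2/\Lambda)$ be the integer bound from Lemma 5.3, and put $\rho=2^{-\sqrt\Lambda}$.

**Step 1: rounding.** With probability at least $1-1/m$, any two examples differ by more than $1/(m^3d)$ in every coordinate. We can then move each threshold to an adjacent multiple of $1/(m^3d)$ without changing which examples reach which nodes. This changes the classifier on volume $o(1)$. Call the rounded tree $h$.

**Step 2: sorting.** Replace each topmost node of volume less than $\rho/m$ by a leaf with an arbitrary label. There are at most $m$ such nodes, so this affects volume at most $\rho$.

Give each remaining internal node the *level* $\lfloor\rho^{-1}\ln(1/\mathrm{vol}(v))\rfloor$. There are $O(\Lambda/\rho)$ levels. A *run* is a maximal connected set of internal nodes of equal level. The smaller child of a node has at most half its volume, so each run is a path $v_1,\dots,v_r$. Levels never decrease down the tree, so distinct runs of the same level occupy disjoint boxes.

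For $i<r$, the node $v_i$ either passes an input to $v_{i+1}$ or sends it to a side subtree. Call the condition for the latter its *exit test*. Thus $v_1,\dots,v_{r-1}$ form a decision list. Sort the entries of this list by feature index, keeping the relative order of entries with the same feature. Each entry keeps its threshold and its side subtree. Do this in every run, and call the result $h'$.

An input reaching $v_1$ leaves the list in the same way before and after sorting, unless it satisfies exit tests on two different features. Given that $X$ reaches $v_1$, let $u_j$ be the probability that it satisfies some exit test on feature $j$. These events are independent across features, and
$$
\prod_j(1-u_j)=\frac{\mathrm{vol}(v_r)}{\mathrm{vol}(v_1)}\ge e^{-\rho}.
$$
Hence $\sum_j u_j\le\rho$, and two of the events occur with conditional probability at most $\rho^2$. Summing over the runs in each level, and then over levels, gives
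$$
\mathbb P(h(X)\ne h'(X))\le\rho+O(\Lambda/\rho)\,\rho^2\le\sqrt\rho . \tag{7}
$$

**Step 3: few training examples are affected.** Put $K=\lceil m\Lambda^{-1/4}\rceil$. A fixed set of volume at most $\sqrt\rho$ contains $K$ or more examples with probability at most
$$
(em\sqrt\rho/K)^K\le\rho^{K/3}\le2^{-m\Lambda^{1/4}/3}.
$$
There are only $2^{O(N\Lambda)}=2^{O(m(\log\Lambda)^2)}$ pairs of trees of size at most $N$ with thresholds on our grid. By (7) and a union bound over these pairs, w.h.p. $h'$ makes fewer than $K$ training errors.

**Step 4: counting sorted skeletons.** Attach to each internal node the integer $b_v=\lfloor\min(c_v,\Lambda)\rfloor$, computed in the original tree. In each run, put $v_r$ in a group of its own, and group the other nodes by their value of $b_v$. For a group $G$, let $b_G$ be this value and let $J_G$ be its largest feature index.

Fix a level, a value of $b$, and one of the two kinds of group. From each such group, take a node $v$ with $j_v=J_G$. These nodes hold disjoint sets of examples. No feature $j<j_v$ realizes $a_v$ at $v$, since it would have given the same gain and won the tie. Also
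$$
J_G\,2^{-b_G}\le2j_v\,P(a_v|n_v)+2 .
$$
By Lemma 5.2, these quantities sum to $O(m\Lambda)$. Summing over levels, values of $b$ and kinds gives
$$
\sum_G J_G\,2^{-b_G}=O(m\Lambda^3/\rho)\le U:=\lceil m\rho^{-2}\rceil. \tag{8}
$$

We now describe the skeleton of $h'$, using the standard code for monotone sequences (Elias, 1974).

1. Give the shape, the leaf labels, the runs and the numbers $b_v$. This takes $O(N\log\Lambda)$ bits and determines the groups.
2. Give each residue $j_v\bmod2^{b_v}$. By Lemma 5.4, this takes $\sum_v b_v\le m(H^*+\gamma)$ bits.
3. Within a group, the quotients $\lfloor j_v/2^{b_v}\rfloor$ are nondecreasing after sorting. Give their increments, starting from zero in each group. By (8), these are at most $N$ nonnegative integers with sum at most $U$. They take $\log\binom{U+N}{N}=O(N\sqrt\Lambda)$ bits.

Since $N\sqrt\Lambda=o(m)$, the skeleton lies in a nonrandom set of at most $2^{m(H^*+\gamma)+o(m)}$ skeletons.

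Let $\mathcal H_m$ consist of all trees with these skeletons, with their values changed on at most $K$ inputs. By (4), and because $K=o(m)$, this class induces at most $2^{m(H^*+2\gamma)}$ labelings on any $2m$ inputs. By Step 3, w.h.p. it contains an interpolator equal to $h'$ almost everywhere. Lemma 5.1 bounds the difference in (2) for this interpolator by $5\sqrt{2\gamma}$. By Step 1 and (7), the interpolator differs from $\mathrm{CART}(S)$ on volume $o(1)$. As $\gamma$ was arbitrary, (2) follows. ∎

## 6 Constructing a Small Tree (proof of Theorem 3.2)

We build an interpolating tree in which almost every cut has cost close to $\Lambda$.

Fix $\delta\in(0,1)$. By martingale convergence, some fixed dyadic grid on the relevant features has $H(Y\mid\text{cell})\le H^*+\delta$. A tree of constant size computes this grid. Cut each cell along one relevant feature into blocks of at most $\ell=\lceil\Lambda^2\rceil$ examples, using at most $m/\ell+O(1)$ blocks in all. Since costs are nonnegative, w.h.p.
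$$
\sum_{\text{blocks}}\log M(n_{\rm block})\le\sum_{\text{cells}}\log M(n_{\rm cell})\le m(H^*+2\delta). \tag{9}
$$

Choose $\ell$ disjoint batches of $\lfloor(d-s)/\ell\rfloor$ nuisance features. In each block, repeat the following step until only one class remains. Let $n$ be the remaining composition, choose a class $y$ that is present, and take the largest $k\le n_y$ with
$$
P(ke_y|n)\ge d^{\delta-1}.
$$
We have $k\ge1$, because $P(e_y|n)\ge1/\ell$. Search the next batch for a feature that realizes $ke_y$, and use it to cut off a leaf.

That batch is independent of the remaining set, so the search fails with probability at most $\exp(-d^{\delta/2})$. If it fails, separate the remaining examples using at most $\ell$ cuts. The expected total number of these extra cuts is at most $m\ell\exp(-d^{\delta/2})=o(m/\Lambda)$.

In each block, at most $C-1$ steps have $k=n_y$. By (6), every other successful step has cost at least $(1-\delta)\Lambda-\log\ell$. By (5), (9) and Markov's inequality, w.h.p. the tree has size at most
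$$
\frac{m(H^*+2\delta)}{(1-\delta)\Lambda-\log\ell}+o(m/\Lambda).
$$
Thus, for every $\gamma>0$, w.h.p. $\mathrm{MIN}(S)$ has size at most $(H^*+\gamma)m/\Lambda$.

There are at most $d^N2^{O(N+1)}$ skeletons of size at most $N$. By (4), for $N=O(m/\Lambda)$ they induce at most $2^{N\Lambda+o(m)}$ labelings on $2m$ inputs. The first part of Lemma 5.1 now gives (2). The second part shows that w.h.p. no tree of size at most $(H^*-3\gamma)m/\Lambda$ interpolates $S$. ∎

## 7 Contrast with Undetectable Signals

Greedy trees are known to struggle with parities (see, e.g., Tan et al., 2024). The following instance shows that Theorem 3.1 fails if detectability is dropped.

**Proposition 7.1.** *Let $Y$ indicate whether exactly one of the last two features is at most $1/2$. If $d/m\to\infty$ and $\log d=o(m)$, then w.h.p. $L(\mathrm{CART}(S))=1/2$, while $L(\mathrm{MIN}(S))\to0$ in probability.*

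*Proof.* The second claim is Theorem 3.2. For the first, note that features $1,\dots,d-1$ are i.i.d. and independent of $Y$. Run CART on these features. It uses feature $i$ exactly when $i$ would be preferred at some node of the tree grown without $i$. This is least likely for $i=d-1$, which loses all ties. Fewer than $m$ features are used, so that probability is at most $m/(d-1)$.

The same holds with feature $d$ in place of $d-1$. So w.h.p. neither is preferred anywhere in the tree grown on the first $d-2$ features. In that case $\mathrm{CART}(S)$ uses only nuisance features and has error $1/2$. ∎

## 8 Summary and Discussion

For a detectable sparse signal among polynomially many independent features, fully grown CART acts on new inputs like a draw from the conditional law of the label. The smallest consistent tree does so under weaker assumptions. This gives the exact limiting error of both rules, and the asymptotic Feature Calibration and Agreement properties.

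We have not treated CART in fixed dimension, or features that are dependent or discrete. We also use a fixed order of the features to break ties. Any order chosen independently of the data is covered, but a fresh order at every node would require a change to Step 4. Finally, our error terms vanish only as inverse powers of $\log d$ at best, and we do not know the true rate of convergence.

## References

- G. Biau, L. Devroye and G. Lugosi (2008). Consistency of random forests and other averaging classifiers. *JMLR* 9.
- G. Blanc, J. Lange, A. Malik and L.-Y. Tan (2022). Popular decision tree algorithms are provably noise tolerant. *ICML*.
- L. Breiman, J. Friedman, R. Olshen and C. Stone (1984). *Classification and Regression Trees*. Wadsworth.
- M. Cattaneo, J. Klusowski and P. Tian (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv preprint.
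- C.-M. Chi, P. Vossler, Y. Fan and J. Lv (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.
- T. Cover and P. Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Information Theory* 13.
- P. Elias (1974). Efficient storage and retrieval by content and address of static files. *JACM* 21.
- A. Ghosh, N. Manwani and P. S. Sastry (2017). On the robustness of decision tree learning under label noise. *PAKDD*.
- P. Grünwald and J. Langford (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66.
- I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry (2024). Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*.
- H. Ishwaran (2015). The effect of splitting on random forests. *Machine Learning* 99.
- J. Klusowski and P. Tian (2024). Large scale prediction with decision trees. *JASA* 119.
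- Y. Lin and Y. Jeon (2006). Random forests and adaptive nearest neighbors. *JASA* 101.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- N. Manoj and N. Srebro (2023). Interpolation learning with minimum description length. arXiv:2302.07263.
- J. K. Martin (1997). An exact probability metric for decision tree splitting and stopping. *Machine Learning* 28.
- S. Montgomery-Smith (1990). The distribution of Rademacher sums. *Proc. AMS* 109.
- P. Nakkiran and Y. Bansal (2020). Distributional generalization: a new kind of generalization. arXiv:2009.08092.
- E. Scornet, G. Biau and J.-P. Vert (2015). Consistency of random forests. *Annals of Statistics* 43.
- Y. S. Tan, J. Klusowski and K. Balasubramanian (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv preprint.
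- V. Vapnik and A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- X. Zhu and N. Srebro (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.

## Appendix A: The Size of the CART Tree

Write $F(n)=|n|\Phi(n/|n|)$, with $F(0)=0$, so that $\Delta=F(n)-F(a)-F(n-a)$. Gains are nonnegative, and the gains at or below a node $u$ sum to $F(n_u)$.

Let $\pi_v$ be the fraction of the examples in $v$ that lie outside its most frequent class. Call an internal node *large* if $|n_v|>\Lambda^5$, and *small* otherwise. Call a large node *skewed* if $\pi_v<\Lambda^{-3}$.

### A.1 Every large node has a good cut

**Lemma A.1.** *Put $r_v=1$ if $v$ is skewed and $r_v=\lfloor\Lambda/10\rfloor$ otherwise. W.h.p. every large node of $\mathrm{CART}(S)$ satisfies*
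$$
\Delta_v\ge\frac{\pi_v r_v}{24C}\quad\text{(Gini)},\qquad\qquad\Delta_v\ge\frac{r_v}{48}\quad\text{(entropy)}.
$$

*Proof.* A path may use very many features, so a union bound over all boxes is too costly. We show that a path uses the middle range of only a few features.

**Few inner cuts.** Call a coordinate value *inner* if it lies in $[1/4,3/4]$. Call a cut on feature $j$ *inner* if each side contains an example whose $j$-th coordinate is inner. Below such a cut, either all examples have $j$-th coordinate at least $1/4$, or all have it at most $3/4$.

Put $R_1=\lceil8\ln m\rceil$ and $R_2=\lceil16\ln(2d)\rceil$. There are at most $(2d)^{R_1}$ regions defined by such constraints on $R_1$ distinct features. Each has volume at most $e^{-R_1/4}$. So each contains $R_2$ or more examples with probability at most
$$
(me^{-R_1/4})^{R_2}\le e^{-R_1R_2/8}\le(2d)^{-2R_1}.
$$
Hence, w.h.p., once a path has made inner cuts on $R_1$ features, fewer than $R_2$ examples remain. Each further cut removes an example. Every path therefore makes inner cuts on at most $R=R_1+R_2=O(\Lambda)$ features.

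**Censored trees.** Fix a set $J$ of at most $R$ nuisance features. In every nuisance feature outside $J$, replace all inner values by $1/2$. Run CART on these censored data, where equal values cannot be separated. The available cuts are exactly the original cuts, except for the inner cuts on censored features.

Each node of $\mathrm{CART}(S)$, viewed as a set of examples, occurs in one of these censored trees. To see this, take $J$ to be the nuisance features with an inner cut above the node. The choices on its path are then still available and still optimal.

The censored trees have at most $2m(d+1)^R=2^{O(\Lambda^2)}$ nodes in all. W.h.p. every example has at least $0.4d$ inner nuisance coordinates, and this event is determined by the censored data. So it suffices to fix $J$, censored data in this event, and a large node of its tree. We show that the original data offer a cut with the stated gain at that node, except with conditional probability $e^{-\sqrt d/6}$. Under this conditioning, the censored values are i.i.d. uniform on $[1/4,3/4]$.

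**Cuts at $1/2$.** Let the node contain $k$ examples, of which $k_1$ belong to its most frequent class and $k_0=\pi k$ do not. Write $r=r_v$. Give each example $i$ the weight $w_i=\sqrt{k_0k_1/k}\,/k_b$, where $b\in\{0,1\}$ indicates its part. Then $\sum_i w_i^2=1$. If the node is not skewed, then also $w_i^2\le1/\min(k_0,k_1)\le\Lambda^{-2}$.

For a censored feature $j$, let $q_b$ be the fraction of part $b$ with $j$-th coordinate at most $1/2$, and put
$$
W_j=2\sqrt{k_0k_1/k}\,(q_1-q_0).
$$
Conditionally, $W_j$ is a constant plus $\sum_i w_i\xi_i$. The sum is over the examples with an inner $j$-th coordinate, and the $\xi_i$ are independent uniform signs. Let $\sigma_j^2\le1$ be its variance. Each example has at least $d/3$ censored coordinates, so $\sum_j\sigma_j^2\ge d/3$. At least $d/6$ features therefore have $\sigma_j^2\ge1/6$.

For such a feature, we bound the tail from below by grouping terms, as in Montgomery-Smith (1990). Partition the sum into $r$ parts, each of variance at least $1/(12r)$. For $r=1$ this is immediate. Otherwise it can be done greedily, since $w_i^2\le\Lambda^{-2}\le1/(12r)$.

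A sum $Z$ of weighted signs has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Z\ge\sqrt{\mathbb EZ^2/2})\ge1/24$. Require all $r$ parts to be this large in the direction of the constant term. This gives
$$
\mathbb P(W_j^2\ge r/24)\ge24^{-r}\ge d^{-1/2}.
$$
The features are conditionally independent. So some feature has $W_j^2\ge r/24$, except with probability $e^{-\sqrt d/6}$.

It remains to bound the gain of its cut. Let $q$ be the overall fraction on the lower side. Since $W_j\ne0$, we have $0<q<1$. The Gini gain is a sum of nonnegative terms, one per class, and the term of the most frequent class is
$$
\frac{k\,\pi^2(1-\pi)^2(q_1-q_0)^2}{q(1-q)}\ge\pi(1-\pi)W_j^2\ge\frac{\pi W_j^2}{C}.
$$
For entropy, data processing and Pinsker's inequality give
$$
\Delta\ge\sum_b k_b\,\mathrm{KL}(q_b\|q)\ge\frac{2}{\ln2}\sum_b k_b(q_b-q)^2=\frac{W_j^2}{2\ln2}\ge\frac{W_j^2}{2}.
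$$
CART chooses a cut that is at least as good. ∎

### A.2 Proof of Lemma 5.3

We count four kinds of internal node.

**Large nodes that are not skewed.** Consider those with $\pi_v\in(2^{-i-1},2^{-i}]$, for an integer $0\le i\le3\log\Lambda$. The topmost ones are disjoint, and each has $F(n_v)=O((i+1)2^{-i}|n_v|)$. So the gains of all these nodes sum to $O((i+1)2^{-i}m)$. By Lemma A.1, each has gain $\Omega(2^{-i}\Lambda)$. Summing over $i$ gives $O(m(\log\Lambda)^2/\Lambda)$ nodes.

**Skewed nodes.** At most $m/\Lambda^2$ nodes have at least $\Lambda^2$ examples in both children. Consider any other skewed node, with most frequent class $y$. Its smaller child has $k<\Lambda^2$ examples.

Suppose they all belong to class $y$. Then at most a fraction $2\pi_v$ of the other child lies outside class $y$. The Gini gain is $k(|n_v|-k)/|n_v|$ times the squared distance between the class frequencies of the children, so it is at most $8k\pi_v^2\le8\pi_v/\Lambda$. For entropy, $\partial F/\partial n_y=\log(|n|/n_y)$, so the gain is at most $-k\log(1-2\pi_v)=O(1/\Lambda)$. Both contradict Lemma A.1.

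So the smaller child contains an example outside class $y$, and we charge the node to that example. No example is charged twice, since it never reaches a large node again. The topmost skewed nodes with most frequent class $y$ are disjoint, and they contain at most $m\Lambda^{-3}$ examples outside class $y$. There are therefore at most $Cm\Lambda^{-3}$ charged nodes.

**Small nodes whose cut divides a class.** By (5), at most $2m\log C/\Lambda$ of these have $c_v\ge\Lambda/2$. Consider one with $c_v<\Lambda/2$, and write $n=n_v$ and $a=a_v$, where $0<a_y<n_y$.

Concavity of $\Phi$ gives $F(a+e_y)+F(a-e_y)\le2F(a)$. Since $\Phi$ is strictly concave, the inequality is strict if $a$ contains a class other than $y$. The same holds for $n-a$, and at least one side contains another class. So one of $a'=a\pm e_y$ has strictly larger gain than $a$, and hence no feature realizes it. By (6), $P(a'|n)\ge d^{-1/2}\Lambda^{-5}$.

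Lemma 5.2, with $j_I=d+1$, shows that any disjoint family of such nodes has $O(m\Lambda^6/\sqrt d)$ members. Distinct nodes with the same number of examples are disjoint. So there are $O(m\Lambda^{11}/\sqrt d)=o(m/\Lambda)$ such nodes in all.

**Small nodes whose cut divides no class.** A connected set of these nodes has at most $C-1$ members, because the branches leaving it carry disjoint nonempty sets of classes. Each maximal connected set starts at the root or at a child of a node counted above. These nodes therefore increase our bound by at most a constant factor. ∎

## Appendix B: Detectable Signals

### B.1 Proof of Lemma 5.4

Fix $\kappa>0$, take $\beta$ from the definition of detectability, and put $D=\lceil2\log C/(\kappa\beta)\rceil$.

We use the theorem of Vapnik and Chervonenkis (1971): if a class of events picks out $2^{o(m)}$ subsets of any $2m$ points, then its empirical frequencies converge uniformly in probability. Since $\log d=o(m)$, this applies to the events defined by at most $D+1$ cuts and a value of the label.

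Call an internal node $v$ *early* if its depth is less than $D$ and every node $u$ on the path to it, including $v$, has $\Delta_u\ge\beta|n_u|/2$. There are at most $2^D$ early nodes, so they contribute at most $2^D\Lambda=o(m)$ to the sum in the lemma.

The *frontier* consists of the topmost nodes that are not early. These are at most $2^D$ nodes, and their boxes partition the cube. By (5), it remains to bound the sum of $|n_u|H(n_u/|n_u|)$ over the frontier.

All gains together are at most $m\log C$, so $\sum_{v\text{ early}}|n_v|\le2m\log C/\beta$. An example in a frontier node of depth $D$ is counted $D$ times in this sum. So there are at most $\kappa m$ such examples. The frontier nodes of volume less than $\kappa2^{-D}$ hold at most $(\kappa+o(1))m$ examples.

At any other frontier node $u$, every cut has gain less than $\beta|n_u|/2$. The gain per example is a uniformly continuous function of the joint law of the side and the label. So uniform convergence shows that every cut of the box $B_u$ has population gain less than $\beta$. By detectability, $I(X;Y\mid X\in B_u)<\kappa$. Using uniform convergence again,
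$$
|n_u|H(n_u/|n_u|)\le m\,\mathrm{vol}(u)\big(H(Y\mid X,\,X\in B_u)+\kappa\big)+o(m).
$$
The total is at most $m(H^*+\kappa+2\kappa\log C+o(1))$. Taking $\kappa$ small proves the lemma. ∎

### B.2 Monotone and additive signals

Let $C=2$. Suppose that $\eta(x)=p(1|x)$ is monotone in each coordinate, or is a sum of univariate functions of bounded variation. We show that it is detectable.

If not, there are boxes $B_i\subseteq[0,1]^s$ with $I(X;Y\mid X\in B_i)\ge\kappa>0$ whose best population gains tend to zero. Rescale each box to the unit cube, and let $\eta_i$ be the rescaled function. The $\eta_i$ have uniformly bounded variation along axis-parallel lines. Their $L^1$ distances from their translates therefore tend to zero uniformly, so they form a precompact set in $L^1$.

Let $\eta_\infty$ be a subsequential limit. It is again monotone or additive, up to a null set. By continuity, its mutual information is at least $\kappa$ and all its cuts have zero gain. Strict concavity of $\Phi$ then implies that $\mathbb E[\eta_\infty(X)\mid X_j]$ is constant for every $j$.

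An additive function with this property is constant. For a monotone function, the change caused by increasing coordinate $j$ has a fixed sign and mean zero, so it vanishes almost everywhere. Such a function is also constant. In both cases the mutual information is zero, a contradiction. ∎
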